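# On the uncomputability of the dimension-free worst-case noise amplification of distributed primal-dual gradient flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the steady-state mean-squared error of distributed primal-dual gradient flow driven by white noise. The data are an unweighted graph, the strong convexity and smoothness moduli of each agent, and the augmented Lagrangian parameter. We consider the worst-case error per coordinate over all admissible local objectives, quadratic or not, and all dimensions of the decision variable. We prove that no algorithm, whatever its running time, approximates this quantity within a certain fixed power of the number of agents. Consequently, every effectively generated hierarchy of dimension-free bounds, including those based on integral quadratic constraints, is polynomially conservative on some networks. The hard networks have three types of agents, and their condition number and augmented Lagrangian parameter are polynomial in their size. For scalar decision variables, approximation within any polynomial factor is NP-hard. The proof of uncomputability uses MIP\*=RE and extracts a strategy for a nonlocal game from the stationary law of the nonlinear flow.**

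***Index Terms*—Convex optimization, distributed computation, integral quadratic constraints, noise amplification, nonlocal games, primal-dual dynamics, undecidability.**

## I. Introduction

Primal-dual gradient flow allows agents to minimize a sum of private convex functions by communicating with their neighbors [1], [2]. Its steady-state mean-squared error under white noise is called the *noise amplification*. Mohammadi and Jovanović [3] bounded this quantity for strongly convex problems by means of integral quadratic constraints (IQCs) and a linear matrix inequality (LMI). Their bound depends on the graph only through the numbers of nodes and edges. For identical quadratic curvatures, they also found an exact formula in the Laplacian eigenvalues, related to those in [4], [5]. They named the influence of topology as a subject for further work.

The natural goal is to determine the worst-case noise amplification from the graph and the moduli of the agents. There are reasons to expect that a sufficiently rich LMI would do so. Robust $\mathcal H_2$ analysis offers many refinements of the basic certificate [6]–[8]. For deterministic fixed-step methods on a finite horizon, semidefinite performance bounds become exact once the dimension is allowed to be large [9]. Exact programs also exist for stochastic methods when the noise distribution is chosen adversarially [10].

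We show that this goal cannot be reached, even approximately. Let $J^\star$ be the worst-case noise amplification per coordinate, over all dimensions and all local objectives with the prescribed moduli. This is the quantity that dimension-free certificates bound. Our main result, Theorem 2, converts a Turing machine into an unweighted network with $n$ agents and smallest strong convexity modulus $m_f$ such that

$$
J^\star\ \ge\ \frac{1}{48\,m_f}\ \ \text{if the machine halts},\qquad
J^\star\ \le\ \frac{n^{-c}}{m_f}\ \ \text{otherwise}.
$$

Here $c>0$ is an absolute constant. The agents have three different pairs of moduli, and the condition number and augmented Lagrangian parameter are polynomial in $n$. It follows that no effectively generated family of upper bounds is always nearly tight, and that no computable choice of dimension always reveals the worst case. For scalar variables, which is the setting of [3, Sec. V], approximation within any polynomial factor is NP-hard.

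We reduce from nonlocal games, whose entangled value is uncomputable by the theorem MIP\*=RE [11], [12]. A perfect strategy yields noncommuting local Hessians that leave many oscillations almost undamped. The main difficulty is the converse, because it must cover nonlinear gradients and stationary laws that have no explicit form. We show that convexity and low dissipation force certain pairs of signals to have nearly orthogonal covariance matrices. A game strategy can then be read off from these covariances.

The closest earlier work on networks that we know is by Koerts et al. [13]. They prove NP-hardness of deciding whether a second-order network with undamped nodes is stable for all parameter values. Like them, we use pairs of opposite undamped nodes, and damped nodes that impose constraints. Other complexity results in control are surveyed in [14], and nonlocal games were recently applied to Gaussian network capacity in [15]. Conflict graphs of games, rounding of nearly orthogonal projections [16], [17], and amplification along expander walks [18], [19] are established tools. Our contributions are their realization in one fixed optimization algorithm and the analysis of all nonlinear convex objectives.

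Section II defines the problem, and Section III constructs the networks. We prove the lower bound with quadratic objectives in Section IV. Section V treats general objectives and contains the main theorem. Scalar problems are addressed in Section VI, and Section VII discusses the scope of the results.

## II. Distributed primal-dual dynamics

A *network* $\mathcal N$ consists of a connected unweighted simple graph on $n\ge2$ nodes, rational moduli $0<m_i\le L_i$, and a rational $\mu>0$. Let $T$ be the edge-node incidence matrix and $\mathbf L=T^TT\preceq nI$ the Laplacian. Agent $i$ holds $x_i\in\mathbb R^d$ and an $m_i$-strongly convex function $f_i$ with $L_i$-Lipschitz gradient. Graph matrices act blockwise, and $|\cdot|$ is the Euclidean norm.

The agents minimize $f(x)=\sum_if_i(x_i)$ subject to $Tx=0$ using the dynamics [3, eq. (21)]

$$
\begin{aligned}
\mathrm dx&=-\big(\nabla f(x)+\tfrac1\mu\mathbf Lx+T^T\nu\big)\,\mathrm dt+\mathrm dw_1\\
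\mathrm d\nu&=Tx\,\mathrm dt+\mathrm dw_2,
\end{aligned}\tag{1}
$$

where $w_1$ and $w_2$ are independent standard Wiener processes.

### A. Worst-case noise amplification

With $x^\star$ the minimizer, let

$$
J=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|x(t')-x^\star|^2\,\mathrm dt',\qquad
J_d=\sup_{f_1,\dots,f_n}\frac Jd,\qquad J^\star=\sup_{d\ge1}J_d .
$$

After translating the variables and subtracting a linear function from each $f_i$, we may assume that $x^\star=0$ and $\nabla f_i(0)=0$. The component of $\nu$ orthogonal to the range of $T$ does not affect $x$, so we discard it. The state $\psi=(x,\nu)$ then has dimension $(2n-1)d$.

### B. Elementary bounds

Let $m_f=\min_im_i$ and $\chi=(\max_im_i+n/\mu)/m_f$. Itô's formula for $|\psi|^2$ gives

$$
\frac1\chi\cdot\frac{2n-1}{2m_f}\ \le\ J^\star\ \le\ \frac{2n-1}{2m_f}.\tag{2}
$$

The upper bound is that of [3], with the number of edges replaced by the rank of $T$. For the lower bound, take $f_i=m_i|x_i|^2/2$ in the steady-state energy balance

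$$
\mathbb E\big[x^T\nabla f(x)+\tfrac1\mu x^T\mathbf Lx\big]=(2n-1)d/2.\tag{3}
$$

Thus $J^\star$ is easily estimated within the factor $\chi$. We will see that a sufficiently small fixed power of $\chi$ is out of reach of all algorithms.

## III. Networks associated with nonlocal games

### A. Games

A game has finite sets $\mathsf Q$ of questions, $\mathsf A$ of answers, and $\mathsf R$ of seeds. A uniformly random seed $r$ determines questions $q_r,q'_r$ for two players. A predicate decides whether their answers win. We use the following known result.

**Theorem 1 ([11], [12]):** There are a fixed finite set $\mathsf A$, a rational $s\in(0,1)$, and an algorithm that maps each Turing machine to a game with answer set $\mathsf A$ and the following properties. If the machine halts on the empty input, the game has a perfect finite-dimensional synchronous strategy. Otherwise, no finite-dimensional entangled strategy wins with probability greater than $s$.

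The result is proved in [11] without a bound on $|\mathsf A|$. The reduction to constant answer size is from [12]; see also [16, Sec. 1]. We need constant answer size only to obtain a polynomial gap. With [11] alone, our proof excludes every constant approximation factor.

We now translate the two cases into matrix conditions. A *letter* is a pair $\ell=(q,a)$. Two letters *conflict*, written $\ell\perp\ell'$, if they give different answers to the same question or if, in either order, they form a losing pair for some seed.

A perfect synchronous strategy is given by projective measurements and a trace [20]. After passing to real matrices of twice the size, it yields the following property.

**(P)** For some $d$, there are orthogonal projections $P_\ell\in\mathbb R^{d\times d}$ with $\sum_aP_{qa}=I$ for all $q$, and $P_\ell P_{\ell'}=0$ whenever $\ell\perp\ell'$.

A *measurement family* consists of real $d\times d$ matrices $M_\ell\succeq0$ with $\sum_aM_{qa}\preceq I$ for all $q$. It defines the maps

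$$
W_r(X)=\sum_{a,a':\ (q_r,a)\not\perp(q'_r,a')}M_{q_ra}\,X\,M_{q'_ra'},
$$

which are positive semidefinite contractions for the Frobenius inner product. Let $\overline W$ be their average over $r$. Complete the measurements arbitrarily. For $\|X\|_F=1$, the number $\operatorname{trace}(X^T\overline W(X))$ is at most the winning probability of players who share the state $\operatorname{vec}X$. In the non-halting case, the following therefore holds for every $d$.

**(S$_d$)** Every measurement family of size $d$ satisfies $\|\overline W\|\le s$.

### B. Words

Replace $\mathsf R$ by $\mathsf R^2$, ignoring the second coordinate when selecting questions. A fixed power of the Margulis–Gabber–Galil expander [18, Sec. 8] gives a $D$-regular multigraph on the seeds whose transition matrix $S$ satisfies

$$
\|S-\Pi\|\le(1-s)/4.\tag{4}
$$

Here $\Pi$ is the projection onto constant vectors, and $D$ depends only on $s$.

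Fix an even $N\ge2$. Let $\mathcal S$ consist of all initial segments, including the empty one, of the sequences $(q_{r_1},\dots,q_{r_N})$ and $(q'_{r_1},\dots,q'_{r_N})$, where $r_1,\dots,r_N$ is a walk. Let $\mathcal W$ be the set of strings of letters whose question sequence belongs to $\mathcal S$. We call these strings *words* and denote the empty word by $\emptyset$. Then

$$
N\le|\mathcal W|\le2(N+1)|\mathsf R|(D|\mathsf A|)^N.\tag{5}
$$

Two words conflict, written $\alpha\perp\beta$, if both are nonempty and their last letters conflict. A pair $(\alpha,q)$ is *admissible* if the extensions $\alpha(q,a)$ are words. For $\alpha=\ell_1\cdots\ell_j$, we write $P_\alpha=P_{\ell_j}\cdots P_{\ell_1}$, with $P_\emptyset=I$. We define $M_\alpha$ in the same way.

### C. The graph and the moduli

Fix a rational $\epsilon\in(0,1/2]$. Create a *signal node* $(\alpha,\beta,\sigma)$ for all $\alpha,\beta\in\mathcal W$ and $\sigma=\pm1$. If $\alpha\perp\beta$, this node is *uncertain*, and we join it to its *partner* $(\beta,\alpha,-\sigma)$. Otherwise it is *flat*.

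All remaining nodes are called *checks*. They are of four kinds.

1. For each signal node $(\alpha,\beta,\sigma)$, a check is joined to this node and to $(\alpha,\emptyset,-\sigma)$.
2. For each admissible $(\alpha,q)$ and each $\sigma$, a check is joined to $(\alpha,\emptyset,-\sigma)$ and to all $(\alpha(q,a),\emptyset,\sigma)$, $a\in\mathsf A$.
3. Padding checks are joined to a pair $(\alpha,\beta,+1)$, $(\alpha,\beta,-1)$.
4. One check, the *hub*, is joined to every other node.

Without padding, opposite signal nodes have equal degrees, which are at most $2|\mathcal W|+4$. We pad until every signal node has degree exactly

$$
\omega^2:=2|\mathcal W|+4,\qquad\omega>0.
$$

All nodes other than the hub then have degree at most $\omega^2$, and

$$
2|\mathcal W|^2\le n\le13|\mathcal W|^3.\tag{6}
$$

Since the graph contains a spanning star, every nonzero eigenvalue of $\mathbf L$ is at least one. Finally, set

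$$
\mu=\frac n\epsilon,\qquad
(m_i,L_i)=\begin{cases}(\epsilon,\epsilon)&\text{at flat nodes}\\(1,1)&\text{at checks}\\(\epsilon,1/\epsilon)&\text{at uncertain nodes.}\end{cases}\tag{7}
$$

## IV. Quadratic objective functions

We first turn a perfect strategy into a $d$-dimensional space of oscillations that persist for a time of order $1/\epsilon$.

**Proposition 1:** If (P) holds in dimension $d$, then there are admissible quadratic objectives on $\mathbb R^d$ with $J/d\ge1/(48\epsilon)$.

*Proof:* Take $f_i=x_i^TQ_ix_i/2$. At flat nodes and checks, $Q_i$ is determined by (7). At an uncertain node $(\alpha,\beta,\sigma)$, let $\ell$ be the last letter of $\alpha$ and choose

$$
Q_i=\epsilon P_\ell+\epsilon^{-1}(I-P_\ell).
$$

With $Q=\operatorname{diag}(Q_i)$ and $C_x=[\,I\ \ 0\,]$, we have

$$
J=\int_0^\infty\|C_xe^{At}\|_F^2\,\mathrm dt,\qquad
A=\begin{bmatrix}-Q-\mathbf L/\mu&-T^T\\T&0\end{bmatrix}.
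$$

Since $A+A^T\preceq0$, the matrices $e^{At}$ are contractions.

For $v\in\mathbb C^d$, let $z$ equal $\sigma P_\alpha v$ at each signal node $(\alpha,\beta,\sigma)$ and zero at the checks. By (P), the entries of $z$ sum to zero over the neighbors of every check. Hence

$$
\mathbf Lz=\omega^2z-z^\sharp,
$$

where $z_i^\sharp$ is the entry of $z$ at the partner of $i$ if $i$ is uncertain, and is zero otherwise. Clearly $|z^\sharp|\le|z|$. Conflicting projections have orthogonal ranges, so

$$
Qz=\epsilon z,\qquad Qz^\sharp=z^\sharp/\epsilon.
$$

In particular, $z$ and $z^\sharp$ are orthogonal.

Put $\zeta=z-\mathrm i\epsilon z^\sharp/\omega$ and $\psi=(\zeta,\,T\zeta/(\mathrm i\omega))$. Then $|z|^2\le|\zeta|^2\le\frac54|z|^2$. Since $\zeta$ is supported on nodes of degree $\omega^2$, we have $|T\zeta|^2\le2\omega^2|\zeta|^2$, and thus $|\psi|\le2|z|$. Substitution gives

$$
(\mathrm i\omega I-A)\psi=\Big(\epsilon z+\tfrac1\mu\mathbf L\zeta+\tfrac{\epsilon}{\omega^2}(\omega^2I-\mathbf L)z^\sharp,\ \ 0\Big).
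$$

The vector $(\omega^2I-\mathbf L)z^\sharp$ is the adjacency matrix applied to $z^\sharp$. Its hub entry vanishes by sign symmetry, and all other degrees are at most $\omega^2$. Its norm is therefore at most $\omega^2|z|$. It follows that $|(\mathrm i\omega I-A)\psi|\le4\epsilon|z|$.

Variation of constants now gives $|e^{At}\psi-e^{\mathrm i\omega t}\psi|\le4\epsilon t|z|$. Hence

$$
|C_xe^{At}\psi|\ge\tfrac12(1-4\epsilon t)|\psi|,\qquad0\le t\le1/(4\epsilon).
$$

The linear map $v\mapsto\psi$ is injective because $P_\emptyset=I$. Summing over an orthonormal basis of its range yields

$$
J\ge\frac d4\int_0^{1/(4\epsilon)}(1-4\epsilon t)^2\,\mathrm dt=\frac{d}{48\epsilon}.\qquad\blacksquare
$$

## V. General strongly convex objectives

We now fix an arbitrary dimension and arbitrary admissible objectives on the network of Section III-C.

### A. The stationary law and a coupling inequality

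Call a random vector *tame* if its law is a limit, in quadratic Wasserstein distance, of laws of 1-Lipschitz images of standard Gaussian vectors. Linear contractions preserve tameness. By the Gaussian Poincaré inequality, a tame vector has covariance at most $I$. We write $\tau(B)=\operatorname{trace}(B)/d$.

**Lemma 1:** System (1) has a unique stationary law with finite second moment. Under this law, $J=\mathbb E|x|^2$ and $\sqrt\epsilon\,x/3$ is tame.

*Proof:* See Appendix A. ∎

**Lemma 2:** If $X,X'\in\mathbb R^d$ are tame and have covariances $\Sigma,\Sigma'$, then

$$
\sup_{\text{couplings}}\ \frac1d\,\mathbb E\big[(X-\mathbb EX)^T(X'-\mathbb EX')\big]\ \ge\ \frac{\tau(\Sigma\Sigma')^3}{64}.
$$

*Proof:* See Appendix B. ∎

Gelbrich's inequality [21] bounds this supremum from above in terms of the covariances. We need a bound from below that is uniform in $d$.

### B. Relations imposed by the dynamics

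Consider the stationary solution and multiply it by $\sqrt\epsilon/3$, keeping the same symbols. The result solves (1) with noise covariance $(\epsilon/9)It$ and with objectives $(\epsilon/9)f_i(3\,\cdot/\sqrt\epsilon)$, whose moduli are unchanged. For random vectors and deterministic matrices, let

$$
\langle X,X'\rangle=\mathbb E[X^TX']/d,\qquad\|X\|^2=\langle X,X\rangle,\qquad\|B\|_\tau^2=\tau(B^TB).
$$

In this normalization $x$ is tame, and the original noise amplification is

$$
J/d=9\|x\|^2/\epsilon.\tag{8}
$$

A quantity is *bounded* if its norm is at most $n^{C_0}$, and *negligible* if its norm is at most $n^{C_0}\epsilon^{c_0}$. We write $\approx$ for equality up to a negligible term. The positive constants $C_0,c_0$ are adjusted a fixed number of times. They never depend on $d$, $\epsilon$, $N$, the objectives, or the game.

Let $Y_\alpha(t)=x_{(\alpha,\emptyset,+1)}(t)$, and let $\Sigma_\alpha\preceq I$ be its covariance. An omitted time argument is zero.

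**Lemma 3:** We have $\mathbb Ex\approx0$, and:

(a) $x_i\approx0$ at checks, and $x_{(\alpha,\beta,\sigma)}\approx\sigma Y_\alpha$ at signal nodes;

(b) $Y_\alpha\approx\sum_aY_{\alpha(q,a)}$ for every admissible $(\alpha,q)$;

(c) $\tau(\Sigma_\alpha\Sigma_\beta)\approx0$ whenever $\alpha\perp\beta$.

*Proof:* Write $u=\nabla f(x)$, $h=u+\mathbf Lx/\mu$, and $y=T^T\nu$. Then

$$
\mathrm dx=-(h+y)\,\mathrm dt+\tfrac{\sqrt\epsilon}3\,\mathrm dw_1,\qquad
\mathrm dy=\mathbf Lx\,\mathrm dt+\tfrac{\sqrt\epsilon}3\,T^T\mathrm dw_2.\tag{9}
$$

*Step 1: Checks.* Strong convexity, cocoercivity, and the rescaled balance (3) give

$$
\max\{m_i\|x_i\|^2,\ \|u_i\|^2/L_i\}\le\langle u_i,x_i\rangle\le n\epsilon.\tag{10}
$$

Thus $x$ and $u$ are bounded, and $h\approx u$. At checks, $x_i=u_i\approx0$. At flat nodes, $u_i=\epsilon x_i\approx0$. Stationarity of $y$ gives $\mathbf L\,\mathbb Ex=0$. All agents therefore have the same mean as a check, so $\mathbb Ex\approx0$.

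The two noises are independent. Stationarity of $\mathbb E[x_j^Ty_i]$ therefore gives

$$
\langle x_j,(\mathbf Lx)_i\rangle=\langle h_j+y_j,\,y_i\rangle.\tag{11}
$$

For $j=i$, this implies $\|y_i\|^2\le\|h_i\|\|y_i\|+\|x_i\|\|(\mathbf Lx)_i\|$. Hence $y$ is bounded, and $y_i\approx0$ at checks. Summing (11) over $j$ with weights $\mathbf L_{ij}$ shows that, at a check,

$$
\|(\mathbf Lx)_i\|^2=\langle(\mathbf L(h+y))_i,\,y_i\rangle\approx0.
$$

The signals adjacent to any check thus have negligible sum. Checks of the first kind give (a), and checks of the second kind then give (b). By stationarity, these relations hold at every time.

*Step 2: Flat nodes.* The node $i=(\alpha,\emptyset,+1)$ is flat, and all its neighbors are checks. Hence $h_i\approx0$ and $(\mathbf Lx)_i\approx\omega^2x_i$. By (9), the pair $(x_i,y_i)$ is a harmonic oscillator with negligible forcing. Uniformly for $0\le t\le2\pi/\omega$,

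$$
Y_\alpha(t)\approx Y_\alpha(0)\cos\omega t-\omega^{-1}y_i(0)\sin\omega t.\tag{12}
$$

*Step 3: Uncertain nodes.* Let $\alpha\perp\beta$ and $i=(\alpha,\beta,+1)$. By (a),

$$
x_i\approx Y_\alpha,\qquad(\mathbf Lx)_i\approx\omega^2Y_\alpha+Y_\beta.
$$

Set $\varphi(t)=1-\cos\omega t$. Apply Itô's formula to $\dot\varphi x_i+\varphi y_i$, which vanishes at both ends of $[0,2\pi/\omega]$. With all integrals taken over this interval, we obtain

$$
\int\dot\varphi\,u_i\,\mathrm dt
\approx\int\big(\ddot\varphi\,x_i+\varphi(\mathbf Lx)_i\big)\mathrm dt
\approx\int\big(\omega^2Y_\alpha+\varphi Y_\beta\big)\mathrm dt
\approx-\frac\pi\omega Y_\beta(0).\tag{13}
$$

The last step uses (12) for both words.

*Step 4: Convexity.* Take any coupling of $Y_\beta(0)$ with a copy $\widetilde Y$ of $Y_\alpha(0)$. By gluing, it extends to a coupling of two stationary solutions $x,\widetilde x$ with $\widetilde Y=\widetilde Y_\alpha(0)$. Put $X^+=\widetilde x_i(0)$ and $X^-=\widetilde x_i(\pi/\omega)$. By (a) and (12), $X^\pm\approx\pm\widetilde Y$.

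Both $X^\pm$ have exactly the law of $x_i(t)$. As in the Knott–Smith criterion for optimal couplings [22], convexity gives

$$
\langle u_i(t),X^\pm-x_i(t)\rangle\le\tfrac1d\,\mathbb E\big[f_i(X^\pm)-f_i(x_i(t))\big]=0.
$$

Thus $\langle u_i(t),X^\pm\rangle\le n\epsilon$ by (10). Since $u_i$ is bounded, the two signs together imply $\langle u_i(t),\widetilde Y\rangle\approx0$. Relation (13) now gives $\langle Y_\beta(0),\widetilde Y\rangle\approx0$, uniformly over all couplings. The means are negligible, so Lemma 2 proves (c). ∎

### C. From covariances to measurements

From now on, we subtract the means from $x$ and the $Y_\alpha$. This changes $\|x\|^2$ negligibly and preserves Lemma 3. It also ensures that $\|BY_\alpha\|\le\|B\|_\tau$ for every $d\times d$ matrix $B$.

**Lemma 4:** There are orthogonal projections $P_\ell$ and a measurement family $M_\ell$, all of size $d$, such that

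$$
P_\ell P_{\ell'}\approx0\ \ (\ell\perp\ell'),\qquad P_\ell Y_{\alpha\ell}\approx Y_{\alpha\ell},\qquad Y_\alpha\approx M_\alpha Y_\emptyset.\tag{14}
$$

Moreover, with $\Lambda=2|\mathcal W||\mathcal S|\le n$,

$$
\|x\|^2\approx\Lambda\,\tau(\Sigma_\emptyset),\qquad\Lambda\|\Sigma_\emptyset\|_\tau\le1+\text{a negligible term}.\tag{15}
$$

*Proof:* Let $R_\ell$ be the sum of the covariances of all words ending in $\ell$. By Lemma 3(c), there are absolute $C_1,b>0$ with $\tau(R_\ell R_{\ell'})\le n^{C_1}\epsilon^{3b}$ for $\ell\perp\ell'$. Let $P_\ell$ be the spectral projection of $R_\ell$ onto eigenvalues larger than $\epsilon^b$. Then $P_\ell\preceq\epsilon^{-b}R_\ell$ and $\Sigma_{\alpha\ell}\preceq R_\ell$, so

$$
\|P_\ell P_{\ell'}\|_\tau^2=\tau(P_\ell P_{\ell'})\le n^{C_1}\epsilon^b,\qquad
\|(I-P_\ell)Y_{\alpha\ell}\|^2\le\epsilon^b.
$$

These are the first two relations in (14).

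Number the answers, and define

$$
M_{qa}=K_{qa}^TK_{qa},\qquad K_{qa}=P_{qa}(I-P_{q,a-1})\cdots(I-P_{q1}).
$$

A telescoping sum shows that $\sum_aM_{qa}\preceq I$. Distinct answers to one question conflict, so $K_\ell\approx P_\ell$ and $M_\ell\approx P_\ell$. Consequently $M_\ell Y_{\alpha\ell}\approx Y_{\alpha\ell}$, and $M_\ell Y_{\alpha\ell'}\approx0$ for $\ell\perp\ell'$. Lemma 3(b) then gives, for admissible $(\alpha,q)$,

$$
M_{qa}Y_\alpha\approx Y_{\alpha(q,a)},\qquad\sum_aM_{qa}Y_{\alpha(q,a)}\approx Y_\alpha.
$$

We iterate these relations. Since the $M_\ell$ are contractions, the errors only add, and there are at most $|\mathcal W|$ of them. The first relation completes (14). For each sequence in $\mathcal S$, the second relation and the inequality $M_\ell^2\preceq M_\ell$ give, respectively,

$$
\sum_\alpha M_\alpha^TY_\alpha\approx Y_\emptyset,\qquad\sum_\alpha M_\alpha^TM_\alpha\preceq I,
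$$

where $\alpha$ runs over the words with that question sequence.

Let $Z\in\mathbb R^{nd\times d}$ have block $\sigma M_\alpha$ at $(\alpha,\beta,\sigma)$ and zero blocks at the checks. Each word is the first index of $2|\mathcal W|$ signal nodes. Hence

$$
x\approx ZY_\emptyset,\qquad Z^Tx\approx\Lambda Y_\emptyset,\qquad Z^TZ\preceq\Lambda I.
$$

It follows that $\|x\|^2\approx\langle Z^Tx,Y_\emptyset\rangle\approx\Lambda\tau(\Sigma_\emptyset)$.

Finally, $Z^Tx/\sqrt\Lambda$ has covariance $\Gamma\preceq I$ and differs negligibly from $\sqrt\Lambda\,Y_\emptyset$. Both vectors have covariances of bounded operator norm. The inequality

$$
\|\mathbb E[UV^T]\|_\tau\le\|U\|\,\|\mathbb E[VV^T]\|_{\rm op}^{1/2}
$$

therefore gives $\Lambda\Sigma_\emptyset\approx\Gamma$. Since $\|\Gamma\|_\tau\le1$, this proves (15). ∎

**Proposition 2:** Let $\rho=(1+s)/2$. There are absolute constants $C_0,c_0>0$ such that (S$_d$) implies

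$$
J_d\le\frac9\epsilon\big(\rho^{N/2}+n^{C_0}\epsilon^{c_0}\big).
$$

*Proof:* By (14), $\langle Y_\alpha,Y_\beta\rangle\approx0$ whenever $\alpha\perp\beta$. Fix a walk $r_1,\dots,r_N$ and start from $\langle Y_\emptyset,Y_\emptyset\rangle$. At step $j$, use Lemma 3(b) to expand the left vector along $q_{r_j}$ and the right vector along $q'_{r_j}$, and discard the conflicting pairs. Each pair of words occurs at most once, so the total error is negligible. Using (14) at the end gives

$$
\tau(\Sigma_\emptyset)\approx\sum_{\alpha,\beta}\tau(M_\alpha\Sigma_\emptyset M_\beta^T)=\tau\big(W_{r_N}\cdots W_{r_1}(\Sigma_\emptyset)\big),\tag{16}
$$

where the sum is over the surviving pairs of length $N$.

Now average over the stationary random walk. Let $\mathbf W=\operatorname{diag}(W_r)$, and let $S$ and $\Pi$ act on the seed index. The average of $W_{r_N}\cdots W_{r_1}$ is the compression of $(S\mathbf W)^N$ to constant vectors. By (S$_d$) and (4),

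$$
\|S\mathbf WS\|\le\|\Pi\mathbf W\Pi\|+2\|S-\Pi\|\le\rho.
$$

Thus $\|(S\mathbf W)^N\|\le\rho^{N/2}$. Since $|\tau(B)|\le\|B\|_\tau$, the average of the right side of (16) is at most $\rho^{N/2}\|\Sigma_\emptyset\|_\tau$. Multiply by $\Lambda$ and apply (15) and (8). ∎

### D. Uncomputability

We can now combine the two bounds into the main result.

**Theorem 2:** There are absolute constants $c>0$ and $C\in\mathbb N$ and an algorithm with the following property. Given a Turing machine and an integer $n_0$, it constructs a network with $n\ge n_0$ agents and parameters (7), where $\epsilon=m_f=n^{-C}$, such that:

(a) if the machine halts, then $J^\star\ge1/(48\epsilon)$, and quadratic objectives suffice for this bound;

(b) if the machine does not halt, then $J^\star\le n^{-c}/\epsilon$.

*Proof:* Apply the construction of Section III to the game of Theorem 1. The graph does not depend on $\epsilon$, so we may set $\epsilon=n^{-C}$ with an integer $C\ge(C_0+1)/c_0$. Part (a) is Proposition 1.

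Choose an even $N\ge n_0$ with $2(N+1)|\mathsf R|\le2^N$. By (5) and (6),

$$
N\le n\le13(2D|\mathsf A|)^{3N}.
$$

The numbers $D$, $|\mathsf A|$, and $\rho<1$ are absolute constants. Hence there is an absolute $c>0$ such that $9(\rho^{N/2}+1/n)\le n^{-c}$ once $N$ also exceeds an absolute threshold. For such $N$, Proposition 2 shows that

$$
(\mathrm S_d)\ \Longrightarrow\ J_d\le n^{-c}/\epsilon.\tag{17}
$$

If the machine does not halt, (S$_d$) holds for all $d$, which proves (b). ∎

**Corollary 1:** There is an absolute $\gamma>0$ such that the following hold for every $K\ge1$, with $\Delta=K(n\chi)^\gamma$.

(i) Suppose that a machine lists pairs $(\mathcal N,b)$ with rational $b\ge J^\star(\mathcal N)$, possibly running forever. Then there is a network for which it never lists a bound $b\le\Delta J^\star$. In particular, no algorithm returns a number in $[J^\star,\Delta J^\star]$ for every network.

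(ii) No computable function $d(\mathcal N)$ satisfies $J_{d(\mathcal N)}\ge J^\star/\Delta$ for every network.

*Proof:* The networks of Theorem 2 satisfy $n\chi\le n^{C+2}$. Take $\gamma=c/(2C+4)$, and take $n_0$ so large that $\Delta<n^c/48$ on these networks.

If (i) failed, a Turing machine would be non-halting exactly when a bound below $1/(48\epsilon)$ is eventually listed for its network. Non-halting would then be recursively enumerable, which is false.

If (ii) failed, then by (17) a machine would halt exactly when (S$_d$) fails for $d=d(\mathcal N)$. For a given $d$, this is decidable by quantifier elimination over the reals, a contradiction. ∎

Part (i) applies to any effectively generated sequence of LMIs that certify bounds valid in every dimension. This includes hierarchies with dynamic multipliers or storage functions of increasing complexity. It also shows that, among computable bounds, the approximation factor $\chi$ in (2) is optimal up to a constant in the exponent.

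The worst-case convergence rate over quadratic objectives behaves differently. For any eigenvector of $A$, the real and imaginary parts of its primal blocks span a subspace of $\mathbb R^d$ of dimension at most $2n$. Compressing each $Q_i$ to this subspace preserves the eigenvalue and the bounds $m_iI\preceq Q_i\preceq L_iI$. The worst-case spectral abscissa is therefore attained with $d\le2n$, and quantifier elimination computes it.

## VI. Application to scalar decision variables

In dimension one, the projections in (P) are Boolean variables, and the same networks encode graph coloring.

**Theorem 3:** For every fixed $p>0$, it is NP-hard to approximate $J_1$ within the factor $n^p$. This holds for networks with parameters (7) and $1/\epsilon$ polynomial in $n$.

*Proof:* Given an instance of 3-colorability, let the questions be its vertices and the answers be the three colors. Two letters conflict if they assign different colors to one vertex or the same color to adjacent vertices. Let $\mathcal S$ contain all question sequences of length at most one. Section III-C, Proposition 1, and Lemmas 1–4 use only the conflict relation and the fact that $\mathcal S$ is closed under initial segments. They therefore apply, and the network has polynomial size. Put $\epsilon=n^{-C'}$, with an integer $C'$ to be chosen.

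A proper coloring gives (P) with $d=1$, so $J_1\ge1/(48\epsilon)$.

Suppose there is no proper coloring. For $d=1$, the projections in Lemma 4 belong to $\{0,1\}$. When $C'$ is large, (14) forces $P_\ell P_{\ell'}=0$ for all conflicting letters. Some vertex $q$ must then have $P_{qa}=0$ for all three colors. Hence

$$
Y_\emptyset\approx\sum_aP_{qa}Y_{(q,a)}=0.
$$

By (15) and (8), $\epsilon J_1$ is negligible. Choosing $C'$ large in terms of $p$ makes it smaller than $n^{-2p}/48$. An approximation within the factor $n^p$ therefore distinguishes the two cases. ∎

## VII. Concluding remarks

For distributed primal-dual gradient flow with agent-dependent moduli, the dimension-free worst-case noise amplification cannot be computed within a fixed power of the network size. This remains so although the supremum ranges over all smooth strongly convex local objectives with those moduli.

The construction uses unequal moduli, polynomially large condition number and $\mu$, and nodes of large degree. Uncomputability also relies on the supremum over dimensions, and we have not optimized the exponent. The results do not address identical moduli, bounded degrees, or an optimally tuned $\mu$. A tight computable theory of noise amplification must restrict the problem in some way, and it remains to determine which of these restrictions suffice.

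## Appendix

### A. Proof of Lemma 1

We use a Lyapunov function with a cross term, as in [23]. Let $(\xi,\eta)$ be the difference of two solutions of (1) driven by the same noise. Then

$$
\dot\xi=-e-T^T\eta,\qquad\dot\eta=T\xi,
$$

where $e$ is the corresponding difference of $\nabla f(x)+\mathbf Lx/\mu$. This map is the $(2/\epsilon)$-Lipschitz gradient of an $\epsilon$-strongly convex function. Thus $e^T\xi\ge\epsilon|\xi|^2$ and $e^T\xi\ge\epsilon|e|^2/2$.

The pseudoinverse $T^\dagger$ has norm at most one, so

$$
V=|\xi|^2+|\eta|^2+\tfrac\epsilon2\,\xi^TT^\dagger\eta
$$

lies between $3/4$ and $5/4$ times $|\xi|^2+|\eta|^2$. Since $\eta$ belongs to the range of $T$,

$$
\dot V\le-2e^T\xi+\tfrac\epsilon2\big(\tfrac12|e|^2-\tfrac12|\eta|^2+|\xi|^2\big)
\le-e^T\xi-\tfrac\epsilon4|\eta|^2\le-\tfrac\epsilon5V.
$$

Squared distances are therefore multiplied by at most $\frac53\exp(-\epsilon t/5)$ in time $t$. The contraction principle in quadratic Wasserstein space gives a unique attracting stationary law, and $J=\mathbb E|x|^2$ under this law.

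Let $\Phi_\delta$ be the noiseless flow over time $\delta$. Consider the scheme $\psi_{j+1}=\Phi_\delta(\psi_j+\sqrt\delta\,g_j)$, with $\psi_0=0$ and independent standard Gaussian $g_j$. Common translations do not change $V$. Changing one $g_j$ at a time and applying the Cauchy–Schwarz inequality shows that each iterate is a Lipschitz function of the Gaussian inputs, with squared constant at most

$$
\tfrac53\,\delta\sum_{j\ge1}\exp(-\epsilon j\delta/5)\le\frac{25}{3\epsilon}\le\frac9\epsilon.
$$

The drift is globally Lipschitz, so the scheme converges in mean square at each fixed time as $\delta\to0$. Letting that time tend to infinity proves tameness. ∎

### B. Proof of Lemma 2

Both sides are continuous in quadratic Wasserstein distance. We may thus assume that $X=F(g)$ and $X'=F'(g')$, where $F,F'$ are 1-Lipschitz and $g,g'$ are standard Gaussian vectors of the same dimension. Put $\theta=\tau(\Sigma\Sigma')/4\le1/4$. If $\theta=0$, the independent coupling suffices, so let $\theta>0$.

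Write $g=\sqrt{1-\theta}\,g_0+\sqrt\theta\,g_1$ with independent standard Gaussian $g_0,g_1$. Let $B=\mathbb E[\nabla F(g)\mid g_0]$, where $\nabla F$ is the Jacobian. The matrix $B$ is a contraction. Let $\Sigma^{(j)}$ be the covariance of the degree-$j$ part of the Hermite expansion of $F$. Then

$$
\Sigma=\sum_{j\ge1}\Sigma^{(j)},\qquad
\sum_{j\ge1}j\,\Sigma^{(j)}=\mathbb E[\nabla F\,\nabla F^T]\preceq I,
$$

and

$$
H:=\mathbb E[BB^T]=\sum_{j\ge1}j(1-\theta)^{j-1}\Sigma^{(j)}.
$$

Since $j(1-\theta)^{j-1}\ge1-j\theta$, we obtain $\Sigma\preceq H+\theta I$. Define $B'$ and $H'$ from $F'$ in the same way, using a standard Gaussian $g'_0$ independent of $(g_0,g_1)$. As $H,\Sigma'\preceq I$,

$$
\tau(HH')\ge\tau(\Sigma\Sigma')-2\theta=2\theta.\tag{18}
$$

Let $G=B'^TB$, which is a contraction. With fresh independent standard Gaussian vectors $g_2,g_3$, set

$$
\bar g=Gg_1+(I-GG^T)^{1/2}g_2,\qquad g'_1=\theta\bar g+\sqrt{1-\theta^2}\,g_3.
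$$

Conditionally on $(g_0,g'_0)$, both vectors are standard Gaussian. Hence $g'=\sqrt{1-\theta}\,g'_0+\sqrt\theta\,g'_1$ defines a valid coupling.

Condition on $(g_0,g'_0)$, and expand $X$ and $X'$ in Hermite polynomials of $g_1$ and $g'_1$. Their linear parts are $\sqrt\theta Bg_1$ and $\sqrt\theta B'g'_1$. These contribute $\theta^2\|G\|_F^2$ to the conditional expectation of $X^TX'$.

Parts of different degrees are orthogonal, because $g_1$ and $g'_1$ are conditionally jointly Gaussian. Averaging over $g_3$ replaces $g'_1$ by $\bar g$ in the degree-$j$ part of $X'$ and multiplies that part by $\theta^j$. By the Poincaré inequality, each conditional covariance has trace at most $\theta d$. The degrees $j\ge2$ therefore contribute at most $\theta^3d$ in absolute value.

The two conditional means depend only on $g_0$ and $g'_0$, respectively, and so are independent. Independence also gives $\mathbb E\|G\|_F^2=\operatorname{trace}(HH')$. Using (18), we conclude that

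$$
\tfrac1d\,\mathbb E\big[(X-\mathbb EX)^T(X'-\mathbb EX')\big]\ge\theta^2\tau(HH')-\theta^3\ge\theta^3.\qquad\blacksquare
$$

## References

[1] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Automat. Control*, vol. 64, no. 7, 2019.

[2] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," in *Proc. IEEE Conf. Decision and Control*, 2011.

[3] H. Mohammadi and M. R. Jovanović, "On the noise amplification of primal-dual gradient flow dynamics based on proximal augmented Lagrangian," in *Proc. American Control Conf.*, 2022.

[4] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: dimension dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, no. 9, 2012.

[5] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," *IEEE Trans. Automat. Control*, vol. 65, no. 5, 2020.

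[6] F. Paganini and E. Feron, "Linear matrix inequality methods for robust $H_2$ analysis: A survey with comparisons," in *Advances in Linear Matrix Inequality Methods in Control*. SIAM, 2000.

[7] S. Michalowsky, C. Scherer, and C. Ebenbauer, "Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach," arXiv:1905.00279.

[8] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059.

[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[10] A. Rubbens, S. Colla, and J. M. Hendrickx, "Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization," arXiv:2507.05466.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

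[12] Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu, and P. Yao, "The computational advantage of MIP\* vanishes in the presence of noise," in *Proc. Computational Complexity Conf.*, 2024.

[13] F. Koerts, M. Bürger, A. van der Schaft, and C. De Persis, "Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems," arXiv:1709.02629.

[14] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, no. 9, 2000.

[15] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[16] L. Mančinska, P. Spaas, and T. Spirig, "Gap-preserving reductions and RE-completeness of independent set games," arXiv:2505.05253.

[17] S.-J. Kim, V. Paulsen, and C. Schafhauser, "A synchronous game for binary constraint systems," *J. Math. Phys.*, vol. 59, 2018.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

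[19] F. G. Jeronimo, T. Mittal, S. Roy, and A. Wigderson, "Almost Ramanujan expanders from arbitrary expanders via operator amplification," in *Proc. IEEE Symp. Foundations of Computer Science*, 2022.

[20] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, "Estimating quantum chromatic numbers," *J. Funct. Anal.*, vol. 270, 2016.

[21] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Math. Nachr.*, vol. 147, 1990.

[22] M. Knott and C. S. Smith, "On the optimal mapping of distributions," *J. Optim. Theory Appl.*, vol. 43, 1984.

[23] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, 2019.
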